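# The Sample Complexity of Structured Prediction Ensembles under the Edit-Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to learn the best way of patching together the outputs of $p$ structured predictors, each made of $l$ substructures. The guarantee of Cortes, Kuznetsov and Mohri (2014) assumes an additive loss and requires on the order of $l\log p$ examples. We prove a bound that is never worse and that covers a larger family of losses, including the edit-distance. It shows that $l^{O(1/\log\log l)}\log p$ examples suffice for any fixed accuracy, and even for an accuracy that decreases as a small power of $\log l$. We also prove that $l^{\Omega(1/\log\log l)}\log p$ examples are necessary for the edit-distance. The upper bound rests on a boosting-style algorithm that estimates an optimal alignment score from $l^{O(1/\log\log l)}$ positions, which matches a known query lower bound.

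## 1. Introduction

An ensemble of structured predictors can take one part of its answer from one expert and the next part from another. In transcription, for example, one system may be reliable at the start of an utterance and a second near its end. With $p$ experts and $l$ substructures there are $p^l$ such combinations, called *path experts*. The learner's goal is to predict almost as well as the best of them.

Cortes et al. (2014, Theorem 2) analyzed this problem for losses that are additive over the substructures and bounded by $M$. From $T$ examples they obtain a randomized predictor whose risk, with probability $1-\delta$, exceeds that of the best path expert by at most

$$2M\sqrt{\frac{l\log p}{T}}+2M\sqrt{\frac{\log(2T/\delta)}{T}}. \tag{1}$$

Transcriptions are usually evaluated by the edit-distance, which is not additive. They left guarantees specific to that loss as an open question.

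The additive case has been studied extensively. Component Hedge (Koolen et al., 2010) avoids the polynomial dependence on $l$ when each position carries an equal share of the loss. Fan et al. (2025) study the optimality of exponential weights when only whole paths have bounded loss. For non-additive losses, Cortes et al. (2015) extended weighted majority and Follow-the-Perturbed-Leader to rational and tropical losses, and Cortes et al. (2019) reduced count-based gains to additive ones. For the edit-distance, the best sample bound we know of in this literature is still of order $l\log p$, the logarithm of the number of paths.

Our approach draws on algorithms for approximating the edit-distance. Andoni et al. (2010) introduced the model in which one string is known and the other must be queried. For distances linear in $l$, they obtained a factor $(\log l)^{O(1/\gamma)}$ with $l^\gamma$ queries, and proved that a constant factor needs $l^{\Omega(1/\log\log l)}$ queries. Mao & Rubinstein (2026) obtained an approximation scheme from the fact that an optimal alignment is nearly straight at most scales. We use both that fact and the tree sampling of Andoni et al.

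A preprint of OpenAI (2026) announces an almost-linear-time approximation scheme for the unit-cost edit-distance. As we understand it, that work also refines interval estimates by on-line optimization, and we claim no priority for this general idea. Its stated guarantee concerns running time on explicitly stored strings. We need to control the number of positions read, and to choose them independently of the data.

We determine the sample complexity under the edit-distance up to the constant in the exponent:

$$l^{\Theta(1/\log\log l)}\,\log p .$$

The main step is an estimator whose query cost grows by only a constant factor per level of a tree with $\Theta(\log l/\log\log l)$ levels. It boosts a weak estimator based on the logarithmic loss, and all boosting rounds share a single regret budget.

Section 2 describes the scenario and Section 3 gives the learning guarantees. Section 4 presents and analyzes the estimator. Section 5 proves the lower bound.

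## 2. Learning scenario

The learner receives $T$ examples $(\mathbf x_t,\mathbf y_t)$ drawn i.i.d. from an unknown distribution. It has black-box access to $p\ge2$ experts $h_j(\mathbf x)=(h_j^1(\mathbf x),\dots,h_j^l(\mathbf x))$, with $l\ge3$. A label $\mathbf y$ is a sequence of any length $n$. Logarithms are natural and $[k]=\{1,\dots,k\}$.

An *alignment* of a matrix $w\in[0,1]^{l\times n}$ is a sequence of entries whose row and column indices both strictly increase. Let $\operatorname{opt}(w)$ be the largest sum of an alignment, and let $\operatorname{sc}(w)=\operatorname{opt}(w)/\max(l,n)$. An *alignment loss* has the form

$$L(\mathbf y',\mathbf y)=a(\mathbf y)+\sum_{k=1}^l\ell_k(y'^k,\mathbf y)+M_0\,(1-\operatorname{sc}(w)). \tag{2}$$

Here $\ell_k$ takes values in $[0,M_k]$, and row $k$ of $w$ is any function of $(k,y'^k,\mathbf y)$. We write $M=\sum_{k=0}^lM_k$. The bounded term $a(\mathbf y)$ cancels whenever two predictors are compared, so we take it to be zero in the upper-bound proofs.

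An additive loss on $\mathcal Y_1\times\dots\times\mathcal Y_l$ is the case $M_0=0$, and $M$ can then be taken to be its supremum, as in (1).

For the edit-distance, put $w_{ki}=1$ if $y'^k=y^i$ and $w_{ki}=1/2$ otherwise. Then $\operatorname{ed}(\mathbf y',\mathbf y)=l+n-2\operatorname{opt}(w)$. Thus the *normalized edit-distance* $\operatorname{ed}/\max(l,n)$ is an alignment loss with $M=M_0=2$. Symbol-dependent insertion, deletion and substitution costs in $[0,1]$ are covered in the same way, with $M=3$.

## 3. Learning from a few substructures

### 3.1. Path experts

A path expert $\mathsf h=(j_1,\dots,j_l)$ predicts $(h_{j_1}^1(\mathbf x),\dots,h_{j_l}^l(\mathbf x))$. We allow any nonempty set $\mathsf H\subseteq[p]^l$ of path experts, so constraints on admissible paths are covered. The risk of $\mathsf h$ is $\mathcal R(\mathsf h)=\mathbb E[L(\mathsf h(\mathbf x),\mathbf y)]$.

Row $k$ of $w$ depends on $\mathsf h$ only through $j_k$. An estimator that reads few rows therefore distinguishes few path experts.

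**Theorem 1.** *There is an absolute constant $C$ such that the following holds with*
$$\epsilon_l=C(\log l)^{-1/500},\qquad Q_l=l^{C/\log\log l}.$$
*Some randomized estimator with values in $[0,1]$ is within $\epsilon_l/4$ of $\operatorname{sc}(w)$ with probability at least $1-\epsilon_l/4$, for every $n$ and every $w\in[0,1]^{l\times n}$. It reads at most $Q_l$ rows, which are determined by $l$ and its random seed.*

The proof is in Section 4. By Theorem 1.3 of Andoni et al. (2010), the exponent has the optimal order, even for unit costs, a small constant error and adaptive queries.

Our guarantees are expressed in terms of

$$\rho_T=(M-M_0)\sqrt{\frac{\log p}{2T}}+M_0\min\left\{\sqrt{\frac{l\log p}{2T}},\ \ \epsilon_l+\sqrt{\frac{Q_l\log p}{2T}}\right\}.$$

**Lemma 2.** *For any random sequence of examples, let $L_t(\mathsf h)$ be the loss on example $t$, and let $\mathbb E_{t-1}$ condition on the earlier examples. Then*
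$$\mathbb E\max_{\mathsf h\in\mathsf H}\sum_{t=1}^T\big(\mathbb E_{t-1}L_t(\mathsf h)-L_t(\mathsf h)\big)\le T\rho_T .$$

*Proof.* For $m$ functions with values in an interval of length $b$, Hoeffding's lemma bounds the corresponding expected maximum by $b\sqrt{T\log m/2}$. We apply this to each term of (2). As $\mathsf h$ varies, $\ell_k$ gives at most $p$ functions of the example, and the score gives at most $p^l$.

Alternatively, let $A_\xi$ be the estimator of Theorem 1 with seed $\xi$. Since $|\mathbb E_\xi A_\xi(w)-\operatorname{sc}(w)|\le\epsilon_l/2$, replacing the score by $\mathbb E_\xi A_\xi$ changes the sum by at most $M_0\epsilon_lT$. Moving $\mathbb E_\xi$ outside the maximum can only increase it. For each fixed seed there are at most $p^{Q_l}$ functions. □

### 3.2. On-line guarantee

**Proposition 3.** *For every alignment loss and horizon $T$, some on-line algorithm produces distributions $\mathsf p_t$ over $\mathsf H$ such that, on every sequence,*
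$$\sum_t\mathbb E_{\mathsf h\sim\mathsf p_t}L_t(\mathsf h)-\min_{\mathsf h\in\mathsf H}\sum_tL_t(\mathsf h)\le T\rho_T+M .$$

*Proof.* We use the duality argument of Abernethy et al. (2009). Choose finitely many examples whose loss vectors form an $M/(2T)$-net in the supremum norm. Rounding each example to this set changes the regret by at most $M$.

The rounded game is finite, so by the minimax theorem it suffices to play against a known distribution over sequences. Choosing a minimizer of $\mathbb E_{t-1}L_t$ gives expected regret at most the quantity in Lemma 2. Finally, let $\mathsf p_t$ be the law of the minimax strategy's choice, given the past examples. □

### 3.3. Batch learning guarantees

**Theorem 4.** *Let $L$ be an alignment loss and let $\widehat{\mathsf h}$ minimize the empirical risk over $\mathsf H$. Its expected excess risk is at most $\rho_T$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*
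$$\mathcal R(\widehat{\mathsf h})\le\min_{\mathsf h\in\mathsf H}\mathcal R(\mathsf h)+\rho_T+M\sqrt{\frac{2\log(1/\delta)}{T}}.$$

*Proof.* Let $\widehat{\mathcal R}$ be the empirical risk and $\mathsf h^*$ a best path expert. The excess risk is at most
$$\max_{\mathsf h}(\mathcal R-\widehat{\mathcal R})(\mathsf h)-(\mathcal R-\widehat{\mathcal R})(\mathsf h^*).$$
By Lemma 2 this has expectation at most $\rho_T$. Replacing one example changes it by at most $2M/T$, so McDiarmid's inequality gives the result. □

Since $\rho_T\le M\sqrt{l\log p/(2T)}$, this bound is always below (1). The predictor is a single path expert, so no factor is lost in derandomization. The additive part of the bound is elementary. The new part is the replacement of $l$ by $Q_l$ for the alignment score.

## 4. Boosting approach

This section proves Theorem 1. We may assume that $l$ is large, since otherwise all rows can be read. Set

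$$q=\lfloor(\log l)^{1/500}\rfloor,\quad d=\lceil\log q\rceil,\quad R=\lceil d\log_2q\rceil,$$
$$\nu=q^{-3},\quad\kappa=q^{-102},\quad\tau=q^{-1500},\quad\lambda=q^{10}.$$

Let $D$ be the largest multiple of $d$ with $q^D/\tau\le l$, and put

$$K=D/d,\qquad\Delta=\lceil12000D/q^2\rceil,\qquad N=2q^2\Delta .$$

Then $D=\Theta(\log l/\log\log l)$ and $N=O(D)$. Also $q^{499}\le K\le D\le q^{500}$ and $\Delta\ge R$. Any fixed power of $d$ or $R$ is $o(q)$.

### 4.1. Tree and states

If $n>ql$, then $\operatorname{sc}(w)<1/q$ and we output zero. Otherwise, let $l_0$ be the least multiple of $1/\tau$ with $l':=l_0q^D\ge l$. Then $l'\le2l$ and $l_0\le q^d/\tau$. Pad $w$ with zeros to $l'$ rows and $n'=ql'$ columns.

Divide the rows recursively into a $q$-ary tree of depth $D$, and let $|v|$ be the number of rows of node $v$. A *state* of $v$ is a column interval $s=(a,a']\subseteq(0,n']$, possibly empty, whose endpoints are multiples of $\tau|v|$. The distance between two states is the total displacement of their endpoints, divided by $|v|$. Cutting $s$ into $q$ equal parts gives a state $s|_c$ of each child $c$.

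Let $V_v(s)\in[0,1]$ be the best alignment sum between the rows of $v$ and the columns of $s$, divided by $|v|$. Each column contributes at most one to a sum, so $V_v$ is 1-Lipschitz. Concatenating alignments gives $V_v(s)\ge\operatorname{avg}_cV_c(s|_c)$.

Nodes whose height is a multiple of $d$ are *hubs*. The *stage* of a non-leaf hub $v$ consists of $v$ and the next $d$ levels below it. Its $q^d$ bottom nodes, which are again hubs, form the set $\partial v$.

A *subdivision* $\pi$ of a state $(a,a']$ of $v$ assigns consecutive states $\pi_u$ to the nodes $u\in\partial v$, in order, with all endpoints in $[a,a'+\tau|v|]$. It satisfies

$$\operatorname{avg}_{u\in\partial v}V_u(\pi_u)-\tau\le V_v(s). \tag{3}$$

### 4.2. Algorithm

For each hub $v$ and each *pass* $t\in[N]$, the algorithm defines a table $F_v^t$ of lower estimates of $V_v$. Its values lie in $\mathbb G=\tau\mathbb Z\cap[0,1]$ and are nondecreasing in $t$. We set $F_v^t=0$ for $t\le0$, and write $F^t(\pi)=\operatorname{avg}_uF_u^t(\pi_u)$.

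An entry $F_v^t(s)$ is obtained from three kinds of *candidates*. Each may use all tables on $\partial v$ up to pass $t-R$, but uses more recent tables only at sampled nodes.

**Delayed candidate.** This is $\max_\pi F^{t-R}(\pi)-\tau$, with the maximum over subdivisions of $s$.

**Tracking candidates.** These are effective when the tables change slowly. They rely on a path-length regret bound in the style of Steinhardt & Liang (2014), proved in Appendix A.

**Lemma 5.** *Suppose that the subdivisions of $s$ assign at most $e^\Lambda$ different states to each node. For every $\omega\in[0,1]^N$ there is a rule that computes a distribution $\mu_t$ over subdivisions from the tables up to pass $t-R$, with the following property. For all nondecreasing $\mathbb G$-valued tables and every subdivision $\pi$,*
$$\sum_t\omega_t\big(F^t(\pi)-\mathbb E_{\mu_t}F^t\big)\le\frac{R\Lambda}{\lambda}+\frac\lambda2\sum_t\omega_t^2\operatorname{avg}_u\big(F_u^t(\pi_u)-F_u^{t-R}(\pi_u)\big)^2 .$$

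Draw $U$ uniformly from $\partial v$. Each $\omega\in\mathbb G^N$ gives the candidate $\mathbb E_{\pi\sim\mu_t}F_U^t(\pi_U)-\tau$.

**Mixture candidates.** These recover part of a sudden increase in the tables without falling below a level already secured. There is one for each set $S\subseteq[N]$ containing $t$ and each choice of thresholds $\theta_r\in\tau\mathbb Z\cap[-2,1]$, $r\in S$.

For a node $u$ of the stage and a state $s$ of $u$, let $B(s)$ be the set of states within distance $\kappa$ of $s$. Note that $|B(s)|\le\tau^{-2}$. Define, from the bottom of the stage upwards,

$$o_u^t(s)=\begin{cases}\min(\theta_t,F_u^{t-R}(s))&u\in\partial v,\\ \operatorname{avg}_cO_c^t(s|_c)&\text{otherwise,}\end{cases}\qquad O_u^t(s)=\max_{s'\in B(s)}o_u^t(s').$$

Call $s$ *safe* at pass $t$ if $o_u^t(s)\ge\theta_t-\kappa$. Draw an independent uniform child $c_t(u)$ for every pass $t$ and every node $u\notin\partial v$ of the stage. Define

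$$z_u^t(s)=\begin{cases}\nu&s\text{ is not safe},\\ \nu+(F_u^t(s)-\theta_t)_+&s\text{ is safe and }u\in\partial v,\\ Z_c^t(s|_c)\ \text{ with }c=c_t(u)&\text{otherwise,}\end{cases}$$

$$Z_u^t(s)=\frac{\sum_{s'\in B(s)}\prod_{r\in S,\,r\le t}z_u^r(s')}{\sum_{s'\in B(s)}\prod_{r\in S,\,r<t}z_u^r(s')}. \tag{4}$$

Formula (4) is the classical Bayesian mixture for the logarithmic loss (see Barron, 1987). All the values $z$ and $Z$ lie in $[\nu,4]$. The candidate is

$$O_v^t(s)+Z_v^t(s)-\nu-2(d+1)\kappa .$$

**Lemma 6.** *Fix tables on $\partial v$ that satisfy $F_u^t\le V_u$. Then every candidate for $F_v^t(s)$ has mean at most $V_v(s)$.*

For the first two kinds this follows from (3). The mixture is treated in Appendix B.

> **Algorithm 1.** Estimation of the alignment score.
>
> 1. At a leaf $v$, let $F_v^t$ be $V_v$ rounded down to $\mathbb G$, for all $t\ge1$.
> 2. At every other hub, draw $\tau^{-3}$ independent copies of $(U,(c_t(u))_{t,u})$. All states and candidates share these copies.
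> 3. Average each candidate over the copies and subtract $\tau$. Let $F_v^t(s)$ be the maximum of these numbers and $F_v^{t-1}(s)$, rounded down to $\mathbb G$.
> 4. Return $\min\{1,\ l'F_{\rm root}^N((0,n'])/\max(l,n)\}$.

Only the tables on which the output depends need to be evaluated.

**Lemma 7.** *The output depends on $e^{O(D)}$ rows, which are determined by the seed.*

*Proof.* Let $A=3\cdot2^d\tau^{-3}$. We show by induction that the tables up to pass $t$ of a hub of height $jd$ depend on at most $A^j2^t$ leaves. This is clear for $j=0$.

The tables on $\partial v$ up to pass $t-R$ account for at most $q^dA^{j-1}2^{t-R}\le A^{j-1}2^t$ leaves. Each copy of $U$ accounts for at most $A^{j-1}2^t$ more.

In each copy, unfolding (4) reaches one node of $\partial v$ for each sequence $t\ge t_1\ge\dots\ge t_d\ge1$, and uses its tables up to pass $t_d$. The sum of $2^{t_d}$ over these sequences is at most $2^{t+d}$. The total is thus at most
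$$A^{j-1}2^t\big(1+\tau^{-3}(1+2^d)\big)\le A^j2^t.$$

These sets of leaves do not depend on $w$. Since $\log A=O(d)$, the number of rows is at most $l_0A^K2^N=e^{O(D)}$. □

There are $\exp(O(q^{501}))$ choices of hub, state, pass and candidate, and every candidate is bounded by an absolute constant. Apply Hoeffding's inequality conditionally on the lower tables, and take a union bound. With probability at least $1-1/q$, every average in step 3 is within $\tau$ of its conditional mean. By Lemma 6 and induction, on this event

$$(\text{mean of any candidate})-3\tau\ \le\ F_v^t(s)\ \le\ V_v(s). \tag{5}$$

From now on we fix tables satisfying (5).

### 4.3. Guarantees for one stage

Fix an optimal alignment. Partition $(0,n']$ into consecutive intervals, one per leaf, such that each contains the columns aligned with that leaf. Each node $v$ inherits the union of the intervals below it. Let its *slope* $X_v$ be the length of this interval divided by $|v|$. Let $s_v^*$ be the state obtained by rounding both endpoints down. For a hub $v$, write $f_t(v)=F_v^t(s_v^*)$.

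Consider a uniformly random walk down the tree. Stop it at the first hub that is a leaf or has slope above $q^2$, and call this *terminal* hub $\zeta$. Hubs visited before $\zeta$ are *live*. We write $\mathbb E_v$ for expectation given that the walk visits $v$.

Slopes form a nonnegative martingale starting at $q$, so a slope above $q^2$ is met with probability at most $1/q$. Rounding loses at most $2\tau$ at a leaf. Hence

$$\mathbb Ef_1(\zeta)\ge\operatorname{opt}(w)/l'-2\tau-1/q. \tag{6}$$

At a live hub $v$, let $u$ denote the next hub on the walk and put $m_t=\mathbb E_vf_t(u)$. The states $s_u^*$ form a subdivision of $s_v^*$. The delayed candidate therefore gives $f_t(v)\ge m_{t-R}-4\tau$. Since $m_t\in[0,1]$ is nondecreasing,

$$\sum_t(m_t-f_t(v))_+\le R+4\tau N\le2R. \tag{7}$$

Since $X_v\le q^2$, Lemma 5 applies with $\Lambda=O(d^2)$. Rounding $\omega$ down to $\mathbb G^N$ and using (5), we obtain, simultaneously for all $\omega\in[0,1]^N$,

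$$\sum_t\omega_t(m_t-f_t(v))\le\frac{O(Rd^2)}{\lambda}+\frac\lambda2\sum_t\omega_t^2\,\mathbb E_v(f_t(u)-f_{t-R}(u))^2+5\tau N. \tag{8}$$

Call a node $g$ *straight* if $|X_c-X_g|\le\kappa/(4q)$ for all its children $c$. In that case, corresponding endpoints of $s_c^*$ and $s_g^*|_c$ differ by at most $(\kappa/4+2q\tau)|c|$. Thus $s_c^*\in B(s_g^*|_c)$.

Let $b_v$ be the probability that the walk from $v$ meets a non-straight node before it reaches $\partial v$. Let $\sigma_v=\sum_t\operatorname{Var}_vf_t(u)$.

**Lemma 8.** *For every live hub $v$, with sums over the live hubs $v'$ visited from $v$ on,*
$$\mathbb E_v\sum_{v'}b_{v'}=O(q^7/\kappa^2),\qquad\mathbb E_v\sum_{v'}\sigma_{v'}\le N+4RK .$$

*Proof.* The process $\exp(-X/q^2)$ is a submartingale in $[0,1]$, so its squared increments have expected sum at most one. The first non-straight node met in the stage of a live hub has slope at most $2q^2$. At such a node the expected squared increment is at least $q^{-1}(e^{-3}\kappa/(4q^3))^2$. This gives the first bound.

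For the second, observe that
$$\operatorname{Var}_vf_t(u)\le\mathbb E_v(1-f_t(u))^2-(1-f_t(v))^2+2(m_t-f_t(v))_+ .$$
Sum over passes and along the walk. The squares telescope, and (7) bounds the last terms. □

Put $J=q^{70}$ and $\eta=q^{-20}$. Call a pass $t$ *quiet* at $v$ if $t\le N-J$ and $m_{t+J}-m_{t-R-J}\le\eta$, and *active* otherwise. By monotonicity, there are at most $J+(2J+R)/\eta=O(q^{90})$ active passes.

**Lemma 9.** *If $\sigma_v\le q^{10}$, then every $\omega\in[0,1]^N$ supported on quiet passes satisfies*
$$\sum_t\omega_t(m_t-f_t(v))\le q^{-9}.$$

*Proof.* Suppose that $f_t(u)-f_{t-R}(u)\ge3\eta$ at a quiet pass. Then either $f_t(u)\ge m_{t+J}+\eta$ or $f_{t-R}(u)\le m_{t-R-J}-\eta$. In both cases, monotonicity gives $|f_r(u)-m_r|\ge\eta$ for at least $J$ passes $r$.

By Markov's inequality, the fraction of $u\in\partial v$ with such a jump is at most $\sigma_v/(J\eta^2)\le\eta$. For every $u$, the increments $f_t(u)-f_{t-R}(u)$ lie in $[0,1]$ and sum to at most $R$. The sum on the right of (8) is therefore at most $4R\eta$, and the claim follows. □

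The mixture candidates handle the active passes. The next lemma is proved in Appendix B. What matters is that its right-hand side does not depend on how many thresholds are used.

**Lemma 10.** *Suppose $b_v\le\kappa^2$. For each $t$ in a set $S$ of passes, let $\phi_t:\partial v\to[-2,1]$ satisfy $\phi_t\le f_{t-R}$ and $\operatorname{Var}_v\phi_t(u)\le\kappa^4$. Write $\bar\phi_t=\mathbb E_v\phi_t(u)$. Then*
$$\sum_{t\in S}\Big[\mathbb E_v\log\big(\nu+f_t(u)-\phi_t(u)\big)-\log\big(\nu+(f_t(v)-\bar\phi_t)_+\big)-q^4\kappa\Big]\le6000\,d\log q .$$

### 4.4. Boosting guarantee

We analyze $q^2$ rounds, where round $i$ consists of the passes $I_i=((2i-1)\Delta,\,2i\Delta]$. We will show that, along every walk, at least half of the rounds close a fraction $1/q$ of the remaining gap.

**Proposition 11.** *Under (5), $f_N(\mathrm{root})\ge\mathbb Ef_1(\zeta)-e^{-q/2}-2/q$.*

*Proof.* We define gaps $G^i(\zeta)\in[0,1]$ inductively, starting from $G^1=1$. They determine martingales
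$$\phi^i(v)=\mathbb E_v[f_1(\zeta)-G^i(\zeta)]-2(i-1)\nu\ \in[-2,1].$$
We maintain the invariant

$$f_{(2i-2)\Delta}(v)\ge\phi^i(v)\quad\text{at all live and terminal hubs.} \tag{9}$$

It holds for $i=1$, since $\phi^1\le0$.

*Definition of the next gap.* Assume (9) for $i$. For $t\in I_i$, put $x_t(v)=\nu+f_t(v)-\phi^i(v)$, which lies in $[\nu,4]$. At a live hub with $b_v\le\kappa^2$ and $\operatorname{Var}_v\phi^i(u)\le\kappa^4$, define
$$\beta_v^i=\Big(\sum_{t\in I_i\text{ active}}\big[\mathbb E_v\log x_t(u)-\log x_t(v)-q^4\kappa\big]\Big)_+ .$$
At other live hubs let $\beta_v^i=0$. Round $i$ is *good* for $\zeta$ if the sum of $\beta_v^i$ along the walk to $\zeta$ is at most $\Delta\log q$. Set
$$Y=G^i\,\mathbf 1\{i\text{ is good}\},\qquad G^{i+1}=G^i-Y/q,\qquad W_v=\mathbb E_vY .$$

To restore (9), we use the potential
$$\Phi(v)=\sum_{t\in I_i}W_v\log\frac{x_t(v)}{W_v},$$
which is taken to be zero when $W_v=0$. At a terminal hub $x_t\ge G^i\ge Y$, so $\Phi(\zeta)\ge0$.

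*Loss of potential in one stage.* Let $\gamma_t$ be the contribution of pass $t$ to $\mathbb E_v\Phi(u)-\Phi(v)$. The function $W\log(x/W)$ is jointly concave, and $W$ and $\phi^i$ are martingales. Hence

$$\gamma_t\le W_v\log\frac{\mathbb E_vx_t(u)}{x_t(v)}\le\frac{W_v}{x_t(v)}\,(m_t-f_t(v)). \tag{10}$$

By (7), we always have $\sum_t\gamma_t\le2R/\nu$.

Call $v$ *regular* if $b_v\le\kappa^2$, $\sigma_v\le q^{10}$, and both $\phi^i(u)$ and $W_u$ have variance at most $\kappa^4$ given $v$. At a regular hub we treat the two types of passes separately.

- For the quiet passes of $I_i$, apply Lemma 9 with $\omega_t=\nu W_v/x_t(v)$. By (10), they contribute at most $q^{-6}$.
- For an active pass, use $\mathbb E_v|W_u-W_v|\le\kappa^2$ and the concavity of $-W\log W$ to get
$$\gamma_t\le W_v\big[\mathbb E_v\log x_t(u)-\log x_t(v)\big]+\kappa^2\log(1/\nu).$$
The active passes thus contribute at most $W_v\beta_v^i+O(q^{94}\kappa)\le W_v\beta_v^i+q^{-6}$.

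*Summing over stages.* A bounded martingale has bounded total variance. Together with Lemma 8, this shows that the expected number of irregular hubs, from any starting hub, is at most $O(q^{415})+(N+4RK)q^{-10}$. Each costs at most $2R/\nu$. All losses other than the terms $W_v\beta_v^i$ therefore have expected sum $O(Kq^{-6})$. This is less than $\nu\Delta$, because $\nu\Delta\ge Kq^{-5}$.

Moreover, $Y$ vanishes unless the round is good, so
$$\mathbb E_v\sum_{v'}W_{v'}\beta_{v'}^i=\mathbb E_v\Big[Y\sum_{v'}\beta_{v'}^i\Big]\le W_v\Delta\log q .$$
It follows that $\Phi(v)\ge-W_v\Delta\log q-\nu\Delta$. Since $x_t(v)$ is nondecreasing in $t$, for $W_v>0$ we get
$$x_{2i\Delta}(v)\ge\frac{W_v}{q}e^{-\nu/W_v}\ge\frac{W_v-\nu}{q}.$$
The resulting bound is trivial for $W_v=0$. Thus $f_{2i\Delta}(v)\ge\phi^i(v)+W_v/q-2\nu=\phi^{i+1}(v)$, which is (9) for $i+1$.

*Counting good rounds.* Fix a live hub with $b_v\le\kappa^2$. Let $S$ consist of its active passes in all rounds with $\beta_v^i>0$, and let $\phi_t=\phi^i$ for $t\in I_i$. By (9) and $\Delta\ge R$, Lemma 10 applies and gives
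$$\sum_i\beta_v^i\le6000\,d\log q .$$
At other live hubs this sum is zero. The total along any walk is therefore at most $6000D\log q\le(q^2/2)\Delta\log q$.

So at least $q^2/2$ rounds are good for every $\zeta$, and $G^{q^2+1}\le e^{-q/2}$. Inequality (9) at the root, with $i=q^2+1$, completes the proof. □

*Proof of Theorem 1.* By (5), (6) and Proposition 11, with probability at least $1-1/q$,
$$\operatorname{opt}(w)-O(l/q)\le l'f_N(\mathrm{root})\le\operatorname{opt}(w).$$
The output is then within $O(1/q)$ of $\operatorname{sc}(w)$. By Lemma 7 it depends on $e^{O(D)}=l^{O(1/\log\log l)}$ rows. □

## 5. Lower bound

The following bound applies to all learning algorithms, including those that do not return a path expert. The construction combines the shifts and substitutions of Andoni et al. (2010) with a multilinear encoding, as in the sum-check protocol (Lund et al., 1992). Its algebraic step is the one behind the Costas arrays of Golomb (1984). Notation in this section is independent of Section 4.

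**Theorem 12.** *There is a constant $c>0$ such that, for all large $l$ and all $p\ge2$, some $p$ experts over an alphabet of size $O(\log^4l)$ have the following property. For every algorithm that uses $T\le l^{c/\log\log l}\log p$ examples and predicts strings of length $l$, some distribution makes its expected excess risk over the best path expert in $[p]^l$ at least $1/9$, under the normalized edit-distance.*

*Proof.* Let $q\in[\log^4l,\,8\log^4l]$ be a power of 8. Let $g$ generate $\mathbb F_q^*$, and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Put $b=q^2$, let $D$ be maximal with $b^{D+1}\le l$, and put $b'=\lfloor l/b^D\rfloor\ge b$. Then $D=\Theta(\log l/\log\log l)$.

Index positions lexicographically by $(k,k_0)\in[b]^D\times[b']$. At most $l/b$ positions remain. All experts and labels carry a dummy symbol there, which affects normalized distances by $o(1)$.

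*Experts and labels.* Let $r=\lfloor\log_2p\rfloor$. Index the experts by $j\in\{0,1\}^r$, with any further experts being duplicates. The input $(x,\iota)$ is uniform on $\{0,1\}^D\times[r]$. At position $(k,k_0)$, expert $j$ outputs $(g^{k_0+\langle x,k\rangle},j_\iota)$.

For a given $x$, put $e_i=1-2x_i$. Define substitutions on letters $\alpha\in\mathbb F_q$ by
$$\psi_i(\alpha)=(\alpha+g^{e_im})_{m\in[b]},\qquad\chi(\alpha)=\big((g^m,\operatorname{Tr}(g^m\alpha))\big)_{m\in[b']},$$
and let $Y_x(\alpha)=\chi\psi_D\cdots\psi_1(\alpha)$. Draw independent uniform secrets $S_{x,\iota}\in\mathbb F_q$. The label of $(x,\iota)$ is $Y_x(S_{x,\iota})$.

*One path expert is nearly perfect.* At position $(k,k_0)$, choose the expert with bits
$$j_\iota=\operatorname{Tr}\Big(g^{k_0}\sum_{x'}S_{x',\iota}\,g^{\langle x',k\rangle}\Big).$$
Fix an input. Let $P_i(k_1,\dots,k_i)$ be the sum of $S_{x',\iota}\,g^{\langle x'-x,k\rangle}$ over those $x'$ that agree with $x$ after coordinate $i$. View $P_i$ as a string of length $b^i$. Then $P_0=S_{x,\iota}$ and
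$$P_i=P_{i-1}+\beta g^{e_ik_i},$$
where $\beta=\beta(k_1,\dots,k_{i-1})$ is uniform on $\mathbb F_q$ for each fixed prefix.

When $\beta\ne0$, the corresponding blocks of $P_i$ and $\psi_i(P_{i-1})$ are windows of one periodic sequence, shifted by less than $q$. They are then within $2q$ edits of each other. In the same way, each block of the path expert's output is within $2q$ edits of the corresponding block of $\chi(P_D)$.

A substitution of uniform length does not increase the normalized edit-distance. By the triangle inequality, the risk of this path expert, averaged over the secrets, is at most $3(D+1)/q=o(1)$.

*Different secrets give distant labels.* Let $\alpha\ne\alpha'$, and consider a common subsequence of $\psi_i(\alpha)$ and $\psi_i(\alpha')$. Suppose that a match $(m,m')$ is followed by $(m+a,m'+a')$, with $a,a'\le q^{1/3}$. Writing $\xi=g^{e_im}$ and $\xi'=g^{e_im'}$, we have
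$$\xi-\xi'=g^{e_ia}\xi-g^{e_ia'}\xi'=\alpha'-\alpha .$$
This is impossible if $a=a'$, and it determines $m$ modulo $q-1$ otherwise. Each such step $(a,a')$ thus occurs at most $2q$ times. Longer steps occur at most $2bq^{-1/3}$ times. The longest common subsequence therefore has length at most $5bq^{-1/3}$.

Now take strings $U,U'$ of length $n$, and a common subsequence of their images under a substitution. The pairs of blocks that it joins form a monotone chain of at most $2n$ pairs. Among the pairs with equal letters, every matching is a common subsequence of $U$ and $U'$. By König's theorem, these pairs are covered by at most $\operatorname{LCS}(U,U')$ blocks. Hence
$$\operatorname{LCS}(\psi_iU,\psi_iU')\le b\operatorname{LCS}(U,U')+10nbq^{-1/3}.$$

For $\chi$ and a pair with letters $\alpha\ne\alpha'$, position $m$ can be matched only if $\operatorname{Tr}(g^m(\alpha-\alpha'))=0$. An interval of length $s$ contains at most $s/2+q$ such positions. Different pairs use disjoint intervals of $\chi U$, so
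$$\operatorname{LCS}(\chi U,\chi U')\le b'\operatorname{LCS}(U,U')+nb'/2+2nq .$$
Since $Dq^{-1/3}=o(1)$, these bounds give $\operatorname{LCS}(Y_x(\alpha),Y_x(\alpha'))\le(1/2+o(1))l$. The two labels are thus at edit-distance at least $(1/2-o(1))l$.

*Excess risk.* If $T\le r2^D/2$, the test input is absent from the sample with probability at least $1/2$. Its secret is then uniform given the sample. By the triangle inequality, any prediction has conditional expected loss at least $1/4-o(1)$.

The excess risk, averaged over the secrets, is therefore at least $1/8-o(1)$, and some choice of secrets attains this average. Finally, $r2^D/2\ge l^{c/\log\log l}\log p$ for a suitable $c>0$. □

Theorems 4 and 12 together determine the sample complexity.

**Corollary 13.** *For large $l$, all $p\ge2$ and all $\epsilon\in[4\epsilon_l,1/10]$, the worst-case number of examples needed for expected excess risk $\epsilon$ under the normalized edit-distance is*
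$$l^{\Theta(1/\log\log l)}\log p,$$
*with absolute constants in the exponent.*

*Proof.* With $M=M_0=2$, we have $\rho_T\le\epsilon$ once $T\ge8Q_l\log p/\epsilon^2$. The factor $8/\epsilon^2=O(\log l)$ is absorbed into the exponent. Theorem 12 gives the lower bound. □

## 6. Conclusion

We extended the guarantee for ensembles of path experts from additive losses to alignment losses, and reduced the sample size from $l\log p$ to $l^{O(1/\log\log l)}\log p$. For the edit-distance, the order of this exponent and the factor $\log p$ are both necessary.

These results concern sample size: we do not give an efficient way to minimize the empirical risk. The constants are large and have not been optimized, so the gain for the edit-distance is asymptotic in $l$. For accuracies below $\epsilon_l$, our bound for that loss retains the rate $\sqrt{l\log p/T}$, and we do not determine the optimal rate there.

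## A. Tracking candidates

*Proof of Lemma 5.* Treat each residue class of passes modulo $R$ separately. It suffices to prove the bound for one class, with $\Lambda/\lambda$ in place of $R\Lambda/\lambda$.

Consider a finite game. The learner chooses a deterministic rule mapping the earlier tables of the class to subdivisions. The adversary chooses a nondecreasing sequence of tables and a comparator $\pi$. The payoff is the weighted regret minus the quadratic term. By the minimax theorem, it suffices to bound the expected payoff against a known mixed adversary.

Let $\mathbb E_-$ condition on the earlier tables of the class, and let the learner maximize $\mathbb E_-F^t(\cdot)$. Put
$$g_t(u,s')=\omega_t\big(F_u^t(s')-F_u^{t-R}(s')\big)\ge0.$$
The expected payoff is at most
$$\operatorname{avg}_u\ \mathbb E\max_{s'}\sum_t\Big(g_t-\mathbb E_-g_t-\frac\lambda2g_t^2\Big)(u,s').$$

For $y\ge0$ we have $e^{y-y^2/2}\le1+y$. Therefore
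$$\mathbb E_-\exp(\lambda g_t-\lambda^2g_t^2/2)\le\exp(\lambda\mathbb E_-g_t).$$
So for each fixed $(u,s')$, the exponential of $\lambda$ times the sum has expectation at most one. The expected maximum over $e^\Lambda$ states is then at most $\Lambda/\lambda$.

Take $\mu_t$ to be the law of the subdivision chosen by a minimax mixed strategy. □

## B. Mixture candidates

*Proof of Lemma 6.* Fix $t\in S$ and drop it from the notation where possible. Let $\bar z$ and $\bar Z$ denote expectations given the children drawn at earlier passes. By (4), $\bar Z_u(s)$ is a convex combination of the values $\bar z_u(s')$, $s'\in B(s)$. If $s'$ is safe and $u\notin\partial v$, then $\bar z_u(s')=\operatorname{avg}_c\bar Z_c(s'|_c)$.

For a node $u$ at height $h$ above $\partial v$, we claim that
$$V_u(s)\ge O_u(s)-(h+1)\kappa,\qquad V_u(s)\ge O_u(s)+\bar Z_u(s)-\nu-2(h+1)\kappa .$$

The first inequality follows by induction from the Lipschitz and concatenation properties of $V$.

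For the second, it suffices to prove it with $\bar z_u(s')$ in place of $\bar Z_u(s)$, for each $s'\in B(s)$. If $s'$ is not safe, then $\bar z_u(s')=\nu$ and the first inequality applies. If $s'$ is safe, then
$$V_u(s')\ge o_u(s')+\bar z_u(s')-\nu-2h\kappa .$$
For $h=0$ this holds because $F^t\ge\min(\theta_t,F^{t-R})+(F^t-\theta_t)_+$. For $h>0$ it follows by averaging the inductive hypothesis over the children. Now use $V_u(s)\ge V_u(s')-\kappa$ and $o_u(s')\ge\theta_t-\kappa\ge O_u(s)-\kappa$.

Taking $u=v$ and expectations proves the lemma. □

*Proof of Lemma 10.* Use the mixture candidates with the set $S$ and with $\theta_t$ equal to $\bar\phi_t$ rounded down to $\tau\mathbb Z$.

We first show that the optimal states are usually safe. For a node $g$ of the stage, put
$$\delta_t(g)=\theta_t-o_g^t(s_g^*)\in[0,1].$$
On $\partial v$ this equals $(\theta_t-f_{t-R})_+$, whose mean is at most $\mathbb E_v|\phi_t(u)-\bar\phi_t|\le\kappa^2$. At a straight node, $\delta_t(g)\le\operatorname{avg}_c\delta_t(c)$, because $s_c^*\in B(s_g^*|_c)$.

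The mean of $\delta_t$ on each level of the stage is therefore at most $\kappa^2+b_v\le2\kappa^2$. Consequently, $s_g^*$ is unsafe for at most a fraction $2\kappa$ of each level, and $O_v^t(s_v^*)\ge\theta_t-2\kappa^2$.

Next, the ratios in (4) telescope. Whenever $s_g^*\in B(s)$,
$$\sum_{t\in S}\log Z_g^t(s)\ge\sum_{t\in S}\log z_g^t(s_g^*)-\log\tau^{-2}.$$
Take expectations and apply this recursively down the stage, using that $c_t(g)$ is independent of the variables $Z_c^t$ of the children. An unsafe state costs at most $\log(4/\nu)$ in the pass concerned. At a non-straight node we stop the recursion, at the same cost per pass. This gives

$$\sum_{t\in S}\mathbb E\log Z_v^t(s_v^*)\ge\sum_{t\in S}\Big[\mathbb E_v\log\big(\nu+(f_t(u)-\theta_t)_+\big)-O\big(d\kappa\log(4/\nu)\big)\Big]-(d+1)\log\tau^{-2}. \tag{11}$$

The logarithm is $(1/\nu)$-Lipschitz on $[\nu,\infty)$, and $\theta_t\le\bar\phi_t$. Hence
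$$\mathbb E_v\log\big(\nu+(f_t(u)-\theta_t)_+\big)\ge\mathbb E_v\log\big(\nu+f_t(u)-\phi_t(u)\big)-\kappa^2/\nu .$$

On the other side, (5) and the bound on $O_v^t(s_v^*)$ give
$$\mathbb EZ_v^t(s_v^*)\le\nu+(f_t(v)-\bar\phi_t)_++O(d\kappa).$$
By Jensen's inequality,
$$\mathbb E\log Z_v^t(s_v^*)\le\log\big(\nu+(f_t(v)-\bar\phi_t)_+\big)+O(d\kappa/\nu).$$

Substitute both estimates into (11). The errors total $O(d\kappa/\nu)\le q^4\kappa$ per pass, and $(d+1)\log\tau^{-2}\le6000\,d\log q$. □
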